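# A short proof of the volume reduction theorem for enclosures in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Advanced Enclosure Algorithm (AdEnA) of Eichfelder and Warnow covers the nondominated set of a multi-objective optimization problem by finitely many boxes. It applies to $m$ continuous objective functions on a nonempty compact set. Its main theorem states that, for a tolerance $\varepsilon>0$, every iteration reduces the covered volume by more than $(\varepsilon/2)^m$. The original proof rests on a theory of search regions and generalized local bounds. We give a self-contained proof in which this theory is replaced by one inclusion that can be read off the update rule. The proof works for arbitrary finite initial bound sets and gives the best possible constant $2(\varepsilon/2)^m$. The reverse inclusion shows that no nondominated point is lost. As a supplement, for stable initial bound sets and $m\ge2$, we bound the number of iterations by $O(\varepsilon^{-(m-1)})$.

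**Key Words:** multi-objective optimization, enclosure, local upper bounds, polyblocks, finite termination

**Mathematics subject classifications (MSC 2020):** 90C26, 90C29, 90C59

## 1 Introduction

A problem with several conflicting objectives usually has infinitely many nondominated points, so that numerical methods have to settle for an approximation. We consider problems of the form

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S, \tag{MOP}$$

where $f\colon\mathbb R^n\to\mathbb R^m$ is continuous and $S\subseteq\mathbb R^n$ is nonempty and compact. The approximations of interest here are enclosures. An enclosure is a union of boxes that contains the nondominated set and is described by a set of lower bounds and a set of upper bounds.

Enclosures were introduced in [4] for a branch-and-bound method. Eichfelder and Warnow then developed the criterion space methods BAMOP [6], HyPaD [5] and AdEnA [7], which maintain their bound sets by the update rule of Klamroth, Lacour and Vanderpooten [9]. A closely related method is the hyperboxing algorithm in [1]. The main result on AdEnA is [7, Theorem 5.2]: each iteration reduces the volume of the enclosure by more than $(\varepsilon/2)^m$, where $\varepsilon$ is the prescribed tolerance. It assumes finite and stable initial bound sets whose enclosure contains the nondominated set in its interior.

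The proof in [7] adapts that of [5, Theorem 4.1] and distinguishes three cases. Two of them use that the computed sets are generalized local bound sets, which describe certain open search regions. This is the content of [7, Lemmas 4.4 and 4.5], and the second of these lemmas relies on the proofs of [9, Propositions 3.1 and 3.2]. The third case is ruled out by [7, Lemma 4.7]. That lemma passes to the closures of the search regions, and applying it requires optimality properties of the update points. The theory of local bound sets has recently been surveyed in [2] and extended in [3, 13], again in terms of search regions, see for instance [13, Lemma 2.15]. We are not aware of an earlier proof of the theorem that avoids this theory.

In this paper we work directly with the closed union of boxes. An update only moves bounds inwards, and it leaves no bound strictly beyond the update point. This observation is all that the volume estimate needs. We use no search regions, limit arguments or stability, and no case has to be ruled out. Even the nondominated set and the optimality of the subproblem solutions play no role in the estimate.

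Two ideas are taken from earlier work. Measuring progress by a corner box cut off along the diagonal of the selected box is due to Eichfelder and Warnow [5, 7]. We count both corners at once. Further, Lemma 3.1 is the cutting rule for polyblocks from monotonic optimization, see Tuy [12], written for the update rule of [9]. A link between polyblocks and search regions already appears in [8]. Our contribution is to show that this rule alone replaces the supporting theory, and that the theorem needs only its immediate half. No result from the literature is used in our proofs.

Section 2 fixes the notation, and Section 3 treats the update rule. In Section 4 we recall AdEnA, prove the theorem, and deduce finiteness and correctness. Section 5, which is not needed for these results, contains a further bound on the number of iterations.

## 2 Notations and Definitions

We write $[m]:=\{1,\dots,m\}$ and $e:=(1,\dots,1)^\top$. Inequalities between vectors hold in every component. In particular, $y\not<z$ means that $z_i\le y_i$ for at least one $i\in[m]$. Closed and open boxes are written as $[l,u]:=\{z\mid l\le z\le u\}$ and $(l,u):=\{z\mid l<z<u\}$. The vector $u_{-i}$ arises from $u$ by deleting the $i$-th component, and $(\alpha,u_{-i})$ by replacing that component with $\alpha$. A set is *stable* if it contains no distinct points $v,v'$ with $v\le v'$.

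**Definition 2.1** *A point $z\in f(S)$ is nondominated if no $y\in f(S)\setminus\{z\}$ satisfies $y\le z$. It is weakly nondominated if no $y\in f(S)$ satisfies $y<z$. The set of nondominated points is denoted by $\mathcal N$.*

**Definition 2.2** *For finite sets $L,U\subseteq\mathbb R^m$ let*

$$\mathcal A(L,U):=(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+)=\bigcup_{l\in L}\bigcup_{u\in U}[l,u].$$

*This set is called an enclosure of $\mathcal N$ if it contains $\mathcal N$.*

As a finite union of compact boxes, $\mathcal A(L,U)$ has finite volume. With $s(l,u):=\min_{i\in[m]}(u_i-l_i)$ and $\max\emptyset:=-\infty$, its *width* is

$$w(\mathcal A(L,U)):=\max\{s(l,u)\mid l\in L,\ u\in U,\ l\le u\}.$$

## 3 Updating upper and lower bounds

Algorithm 1 is the update rule [9, Algorithm 3], as used in [7, Algorithm 1]. We allow any finite set as its input.

**Algorithm 1** Update of the upper bounds

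**Input:** Finite set $U\subseteq\mathbb R^m$, point $y\in\mathbb R^m$
**Output:** Finite set $U^+=\operatorname{UpdateLUB}(U,y)$

1. $A=\{u\in U\mid y<u\}$
2. **for** $i\in[m]$ **do**
3. &emsp; $B_i=\{u\in U\mid y_i=u_i,\ y_{-i}<u_{-i}\}$
4. &emsp; $P_i=\{(y_i,u_{-i})\mid u\in A\}$
5. &emsp; $Q_i=\{v\in P_i\mid v\text{ is maximal in }P_i\cup B_i\text{ with respect to }\le\}$
6. **end for**
7. $U^+=(U\setminus A)\cup Q_1\cup\dots\cup Q_m$

The update of the lower bounds, [7, Algorithm 2], is its mirror image:

$$\operatorname{UpdateLLB}(L,y):=-\operatorname{UpdateLUB}(-L,-y).$$

The next lemma says that an update cuts an open orthant out of $U-\mathbb R^m_+$.

**Lemma 3.1** *Let $U\subseteq\mathbb R^m$ be finite, $y\in\mathbb R^m$ and $U^+=\operatorname{UpdateLUB}(U,y)$. Then*

$$U^+-\mathbb R^m_+=\{z\in U-\mathbb R^m_+\mid y\not<z\}.$$

*Proof.* "$\subseteq$": Every $v\in U^+$ lies in $U\setminus A$ or has the form $(y_i,u_{-i})$ with $y<u\in U$, so that $v\in U-\mathbb R^m_+$ and $y\not<v$. Both properties pass to every $z\le v$.

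"$\supseteq$": Let $z\le u\in U$ and $z_i\le y_i$. If $u\notin A$, then $u\in U^+$ and we are done. Otherwise $z\le(y_i,u_{-i})\in P_i$, so $z$ lies below a maximal element of the finite set $P_i\cup B_i$. This element belongs to $Q_i$ or to $B_i\subseteq U\setminus A$, and hence to $U^+$. □

## 4 Volume reduction in the Advanced Enclosure Algorithm

AdEnA repeatedly selects bounds $l<u$ and solves the Pascoletti–Serafini problem [11]

$$\min_{x,t}\ t\quad\text{s.t.}\quad f(x)\le l+t(u-l),\quad x\in S,\ t\in\mathbb R. \tag{SUP($l,u$)}$$

An optimal solution exists, because the problem amounts to minimizing the continuous function $x\mapsto\max_{i\in[m]}(f_i(x)-l_i)/(u_i-l_i)$ over $S$. Algorithm 2 restates [7, Algorithm 3].

**Algorithm 2** AdEnA

**Input:** Tolerance $\varepsilon>0$, finite sets $L',U'\subseteq\mathbb R^m$
**Output:** Finite sets $L,U\subseteq\mathbb R^m$

1. $L=L'$, $U=U'$
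2. **while** $w(\mathcal A(L,U))>\varepsilon$ **do**
3. &emsp; **for** $l\in L$ **do**
4. &emsp;&emsp; **if** $s(l,u)>\varepsilon$ for some $u\in U$ **then**
5. &emsp;&emsp;&emsp; Choose $u\in U$ with maximal $s(l,u)$
6. &emsp;&emsp;&emsp; Compute an optimal solution $(\bar x,\bar t)$ of (SUP($l,u$))
7. &emsp;&emsp;&emsp; $\bar y=f(\bar x)$, $\hat y=l+\bar t(u-l)$
8. &emsp;&emsp;&emsp; $L=\operatorname{UpdateLLB}(L,\hat y)$, $U=\operatorname{UpdateLUB}(U,\bar y)$
9. &emsp;&emsp; **end if**
10. &emsp; **end for**
11. **end while**

An *iteration* is one pass through the while loop, and a *step* is one execution of lines 5–8. The for loop visits, in any order, the points that belong to $L$ when the iteration begins. Our results hold whether or not it skips points that have since been deleted.

Let $\mathcal A$ and $\mathcal A^+$ denote the set $\mathcal A(L,U)$ before and after a step. Applying Lemma 3.1 to $(U,\bar y)$ and to $(-L,-\hat y)$ gives

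$$\mathcal A^+=\{z\in\mathcal A\mid z\not<\hat y\ \text{ and }\ \bar y\not<z\}. \tag{4.1}$$

We can now prove [7, Theorem 5.2], under weaker assumptions and with twice the constant.

**Theorem 4.1** *Let $\varepsilon>0$ and finite sets $L',U'\subseteq\mathbb R^m$ be the input of Algorithm 2. Consider an iteration that begins with sets $L^{\rm start},U^{\rm start}$ satisfying $w(\mathcal A(L^{\rm start},U^{\rm start}))>\varepsilon$ and ends with sets $L^{\rm end},U^{\rm end}$. Then*

$$\operatorname{vol}(\mathcal A(L^{\rm end},U^{\rm end}))<\operatorname{vol}(\mathcal A(L^{\rm start},U^{\rm start}))-2\left(\frac\varepsilon2\right)^m.$$

*Proof.* Since the width exceeds $\varepsilon$, the iteration contains a step. By (4.1) no step adds points, so it suffices to consider the first one. Its box $[l,u]$ lies in $\mathcal A(L^{\rm start},U^{\rm start})$ and has volume greater than $\varepsilon^m$. The constraint of (SUP($l,u$)) reads $\bar y\le\hat y$. Thus, by (4.1), no point $z$ with $z<\hat y$ or $z>\hat y$ remains after the step.

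Let $\tau$ be the point of $[0,1]$ closest to $\bar t$ and put

$$p:=l+\tau(u-l). \tag{4.2}$$

If $(l,p)$ is nonempty, then $\tau>0$ and hence $p\le\hat y$. If $(p,u)$ is nonempty, then $\tau<1$ and hence $p\ge\hat y$. So the step removes both of these disjoint subsets of $[l,u]$. By convexity of $t\mapsto t^m$ on $[0,1]$, their total volume is

$$\bigl(\tau^m+(1-\tau)^m\bigr)\operatorname{vol}([l,u])\ \ge\ 2\cdot2^{-m}\operatorname{vol}([l,u])\ >\ 2\left(\frac\varepsilon2\right)^m.\qquad\square$$

This proof uses only the inclusion "$\subseteq$" of Lemma 3.1 and only the feasibility of $(\bar x,\bar t)$. Since it examines just the first step, it also applies if the for loop goes on to visit newly created bounds. The following example shows that the constant cannot be increased, even under the assumptions of [7].

**Example 4.2** Let $\varepsilon<a\le2\varepsilon$, let $f$ be constant with value $\frac a2e$, and choose $L'=\{0\}$, $U'=\{ae\}$. These sets are stable, and $\mathcal N=\{\frac a2e\}$ lies in the interior of $\mathcal A(L',U')$. The first iteration consists of one step, with $\bar y=\hat y=\frac a2e$. By (4.1) it removes the volume $2(a/2)^m$, which tends to $2(\varepsilon/2)^m$ as $a\downarrow\varepsilon$.

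Finiteness, which is [7, Corollary 5.3], and correctness now follow. It is only for correctness that we need the inclusion "$\supseteq$" and the optimality of $(\bar x,\bar t)$.

**Corollary 4.3** *For $\varepsilon>0$ and finite sets $L',U'\subseteq\mathbb R^m$, Algorithm 2 stops after at most $2^{m-1}\varepsilon^{-m}\operatorname{vol}(\mathcal A(L',U'))$ iterations with $w(\mathcal A(L,U))\le\varepsilon$. No step removes a weakly nondominated point. In particular, if $\mathcal A(L',U')$ is an enclosure of $\mathcal N$, then so is $\mathcal A(L,U)$ after every step.*

*Proof.* Each iteration has finitely many steps and volumes are nonnegative, so the first claim follows from Theorem 4.1.

Let $z=f(x)$ with $x\in S$ be weakly nondominated and consider any step. Since $\bar y\in f(S)$, we have $\bar y\not<z$. We also have $z\not<\hat y$, as otherwise $(x,\bar t-\delta)$ would be feasible for (SUP($l,u$)) for small $\delta>0$. By (4.1), $z\in\mathcal A$ implies $z\in\mathcal A^+$. □

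In [7] the initial bounds are shifted outwards where necessary, so that $\mathcal N$ lies in the interior of the initial enclosure. Corollary 4.3 shows that AdEnA is finite and correct without this shift.

## 5 A further bound on the number of iterations

For stable initial sets, the points $p$ from (4.2) can also be counted directly. This lowers the exponent in Corollary 4.3 by one. We first verify the known fact that updates preserve stability, compare [9] and [7, Lemma 4.5].

**Lemma 5.1** *If $U\subseteq\mathbb R^m$ is finite and stable and $y\in\mathbb R^m$, then $U^+=\operatorname{UpdateLUB}(U,y)$ is stable. By symmetry, the same holds for $\operatorname{UpdateLLB}$.*

*Proof.* Let $v,v'\in U^+$ with $v\le v'$. By Lemma 3.1 we have $y\not<v'$ and $v'\le u$ for some $u\in U$. If $v\in U$, then stability gives $v=u$ and hence $v=v'$. Otherwise $v\in Q_i$ for some $i$. Then $v'_{-i}>y_{-i}$ and $v'_i\ge y_i$, so $y\not<v'$ forces $v'_i=y_i$. Hence $v'\in B_i\cup Q_i$, and the maximality of $v$ yields $v=v'$. □

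We call a step *regular* if $l$ belongs to the current set $L$ when the step begins. The first step of each iteration is regular. If the for loop skips deleted points, then all steps are regular, and the next result bounds the total number of subproblems.

**Proposition 5.2** *Let $m\ge2$ and $\varepsilon>0$. Let $L',U'\subseteq\mathbb R^m$ be finite and stable, and let $\mathcal A(L',U')$ lie in an axis-parallel cube of edge length $\Delta>0$. Then Algorithm 2 performs at most $\lceil4\Delta/\varepsilon\rceil^{m-1}$ regular steps, and hence at most this many iterations.*

*Proof.* Consider a regular step and define $\tau$ and $p\in[l,u]\subseteq\mathcal A(L',U')$ as in (4.2). No $z\in\mathcal A^+$ satisfies $z<p$. For $\tau>0$ this follows from $p\le\hat y$ and (4.1). For $\tau=0$ we have $p=l$, and a point of $\mathcal A$ strictly below $l$ would contradict the stability of $L$, see Lemma 5.1. In the same way, using $\bar y\le\hat y$ and the stability of $U$, no $z\in\mathcal A^+$ satisfies $z>p$.

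Now let $\tilde l,\tilde u,\tilde\tau,\tilde p$ belong to a later regular step. Since $\tilde l,\tilde u\in\mathcal A^+$, there are $i,j\in[m]$ with $p_i\le\tilde l_i$ and $p_j\ge\tilde u_j$. For $d:=\tilde p-p$ we obtain

$$d_i-d_j\ \ge\ (\tilde p_i-\tilde l_i)+(\tilde u_j-\tilde p_j)\ =\ \tilde\tau(\tilde u_i-\tilde l_i)+(1-\tilde\tau)(\tilde u_j-\tilde l_j)\ >\ \varepsilon. \tag{5.1}$$

The map $z\mapsto(z_k-z_m)_{k\in[m-1]}$ sends $\mathcal A(L',U')$ into a cube of edge length $2\Delta$ in $\mathbb R^{m-1}$. Cover this cube by $\lceil4\Delta/\varepsilon\rceil^{m-1}$ axis-parallel cubes of edge length $\varepsilon/2$. If $p$ and $\tilde p$ were sent into the same small cube, then $|d_k-d_m|\le\varepsilon/2$ for all $k\in[m]$, contrary to (5.1). So each small cube accounts for at most one regular step. □

Counting grid cells is a familiar device in the approximation of nondominated sets, see [10]. A projection along a fixed positive direction is also used in [13].

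## 6 Conclusions

The analysis of AdEnA reduces to the identity (4.1), by which a step cuts two open orthants out of the current union of boxes. One inclusion, together with feasibility in the subproblem, gives the volume reduction theorem of [7] with the optimal constant and for arbitrary finite initial bound sets. The other inclusion, together with optimality in the subproblem, shows that an enclosure remains an enclosure. Neither argument needs search regions or local bound sets.
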